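# THE SPEED OF LEARNING A SEMANTIC MAP: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We shall give a short proof of Grenander's theorem on the speed at which an unknown map is learnt from random sets and their images.

Learning fails when two points have never been told apart. The difficulty is that this can happen to several pairs at once, so that the ways of failing overlap. We shall avoid computing any overlap by looking at which *one-point sets* are missing from the sample.

The theorem is proved at full strength in Sections 3 and 4, with an explicit bound for every sample size and without quoting any earlier result. Section 5, which is not needed for the proof, carries the argument over to arbitrary measures and to maps that are not bijective.

## 2. Introducing the learning problem

**2.1.** Chapter 9 of Grenander (1981) reduces the learning of semantics to estimating a map between finite sets when only subsets and their images can be seen. Its theorems on image algebras, categories and entire maps verify that certain constructions meet their definitions. The central analytical result, which we take as the main theorem, is Theorem 2 of Section 9.8. It gives the exact asymptotic probability that the map is still undetermined after $N$ trials.

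**2.2.1.** The underlying notion is that of a *separating system*, studied by Rényi (1961, 1965) and Katona (1966). Rényi found that about $2\log_2 n$ uniformly random subsets are needed to separate $n$ points. The recovery of a bijection from sets has recently reappeared as the labeled coupon collector problem in Tan et al. (2025, 2026). Our lemma in Section 3 is known: it is essentially Lemma 1 in Grenander's Section 9.8, and Theorem 5 in Tan et al. (2026).

**2.2.2.** The earlier treatments of the failure probability known to us all measure the overlaps. Grenander expands by inclusion-exclusion and shows that the intersection terms are of smaller order, treating disjoint pairs and pairs with a common point separately. Bonferroni's inequality would shorten this, but one would still have to compare the joint failure of two pairs with the failure of one.

The same probability occurs for card shuffles and walks on hyperplane arrangements. Brown and Diaconis (1998) give the union bound used below, as well as an exact expression through a Möbius function. Nestoridi (2017) obtains lower bounds in symmetric cases from a second moment.

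**2.2.3.** The proof below needs no such expansion or inequality, no joint probability for two pairs, and no division into cases. Its tools are old: bounding a union from below by disjoint parts of it, and the coupon collector's union bound. It is also familiar, from the move-to-front rule, that when *only* singletons are drawn one is waiting for all but one of them to appear; see Fill (1996). What we have not met elsewhere is the use of the missing singletons to make the failure events disjoint under a general measure.

## 3. Formalization through separated pairs

**3.1.** Let $X=\{1,2,\ldots,n\}$, $n\ge 2$, and let $\alpha: X\to Y$ be an unknown bijection onto a known set $Y$. Subsets $x(1),x(2),\ldots$ of $X$ are drawn independently from a probability measure $P$ on $2^X$, and the learner sees the couples

$$x(t),\quad y(t)=\alpha x(t);\qquad t=1,2,\ldots,N. \tag{3.1}$$

We say that $\alpha$ has been *learnt completely* if no other bijection agrees with (3.1). The probability that this is not so will be denoted by $Q_N$.

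A set *separates* $i$ and $j$ if it contains exactly one of them.

**Lemma 1.** *Learning is incomplete if and only if some pair $i\ne j$ is separated by none of $x(1),\ldots,x(N)$.*

Proof: Given such a pair, exchanging the values $\alpha(i)$ and $\alpha(j)$ changes no $y(t)$. Conversely, let a bijection $\beta\neq\alpha$ agree with (3.1). Then $\beta(i)=\alpha(j)$ for some $i\ne j$, and for every $t$

$$i\in x(t)\iff \beta(i)\in y(t)\iff \alpha(j)\in y(t)\iff j\in x(t).$$

Q.E.D.

**Remark 1.** Grenander calls the sample complete when, for every $i$, the set

$$E_{i,N}=\bigcap_{t:\,i\in x(t)}x(t)\ \cap\bigcap_{t:\,i\notin x(t)}x(t)^c \tag{3.2}$$

equals $\{i\}$. Since $E_{i,N}$ consists of the points that have not been separated from $i$, his notion of complete learning is the same as ours.

## 4. The speed of learning

**4.1.** For $i<j$ put

$$c_{ij}=P(x\text{ does not separate } i \text{ and } j),\qquad \mu=\max_{i<j}c_{ij}, \tag{4.1}$$

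and let $\nu$ be the number of pairs with $c_{ij}=\mu$.

**Theorem 1** (Grenander). *If $P$ gives positive probability to every subset of $X$, then*

$$\lim_{N\to\infty}\frac{Q_N}{\nu\mu^N}=1. \tag{4.2}$$

Proof: Let $F_{ij}$ be the event that none of $x(1),\ldots,x(N)$ separates $i$ and $j$. It has probability $c_{ij}^N>0$, and by the lemma $Q_N=\Pr(\bigcup_{i<j} F_{ij})$.

Let $G_{ij}$ be the part of $F_{ij}$ on which every singleton $\{k\}$, $k\neq i,j$, occurs in the sample. The singletons $\{i\}$ and $\{j\}$ cannot occur there, since they separate $i$ and $j$. Thus on $G_{ij}$ *the missing singletons are exactly $\{i\}$ and $\{j\}$*, and so the events $G_{ij}$, $i<j$, are disjoint.

Put $p=\min_k P(x=\{k\})>0$. The event $F_{ij}$ places a separate condition on each trial. Given $F_{ij}$, the trials therefore remain independent, and each yields a given $\{k\}$, $k\ne i,j$, with probability $P(x=\{k\})/c_{ij}\ge p$. Hence $\Pr(G_{ij}\mid F_{ij})\ge 1-(n-2)(1-p)^N$.

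The inequalities $\sum\Pr(G_{ij})\le Q_N\le\sum\Pr(F_{ij})$ now give

$$\Big[1-(n-2)(1-p)^N\Big]\sum_{i<j}c_{ij}^N\ \le\ Q_N\ \le\ \sum_{i<j}c_{ij}^N. \tag{4.3}$$

Divide by $\nu\mu^N$. The bracket tends to $1$ and $\sum_{i<j}(c_{ij}/\mu)^N$ tends to $\nu$. Q.E.D.

**Remark 1.** Less has been used than was assumed. For $n\ge3$ it is enough that the $n$ singletons have positive probability, since this already gives $c_{ij}\geq p>0$. For $n=2$ we have $Q_N=c_{12}^N$ whatever $P$ is.

**4.2.** To see the construction in the smallest case, take $n=3$. On $F_{12}$ the sample is drawn from $\emptyset$, $\{3\}$, $\{1,2\}$, $X$. The three events $F_{ij}$ overlap, since a sample made up of $\emptyset$ and $X$ belongs to all of them. But a long sample conditioned on $F_{12}$ is very likely to contain $\{3\}$, and it then belongs to neither $F_{13}$ nor $F_{23}$.

## 5. Arbitrary measures and maps

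**5.1.** Some assumption on $P$ is needed in (4.2). Let $n=4$ and give probability $1/2$ to each of $\{1,2\}$ and $\{1,3\}$. Learning is complete exactly when both sets have appeared, so that $Q_N=2\cdot2^{-N}$ for $N\geq1$. On the other hand $\mu=1/2$ is attained by the four pairs $12,\,34,\,13,\,24$, and $\nu\mu^N=4\cdot 2^{-N}$.

The pairs $12$ and $34$ fail on the same samples, and so do $13$ and $24$. We shall see that counting such repetitions once is the only correction ever needed.

**Theorem 1.** *Let $P$ be a probability measure on a countable set, let $S$ be the set of points with positive probability, and let $A_1,\ldots,A_r$, $r\geq1$, be distinct non-empty subsets of $S$. Put $\mu_*=\max_a P(A_a)$ and let $\nu_*$ be the number of indices attaining the maximum. The probability that $N$ independent observations all fall in one and the same $A_a$ is asymptotic to $\nu_*\mu_*^N$.*

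Proof: In place of the singletons use a finite set $W\subseteq S$ containing a point from the symmetric difference of any two of the $A_a$. The sets $W\cap A_a$ are then distinct.

Let $F_a$ be the event that all observations fall in $A_a$, and $G_a$ the part of it on which every point of $W\cap A_a$ is observed. On $G_a$ the observed points of $W$ form exactly the set $W\cap A_a$, so the $G_a$ are disjoint. As before,

$$\Pr(G_a\mid F_a)\ \ge\ 1-\sum_{w\in W}\big(1-P(w)\big)^N\ \longrightarrow\ 1. \tag{5.1}$$

Since $\sum\Pr(G_a)\le\Pr(\bigcup F_a)\le\sum\Pr(F_a)$, we get $\Pr(\bigcup F_a)\sim\sum_a P(A_a)^N\sim\nu_*\mu_*^N$. Q.E.D.

**5.2.** Suppose now that $\alpha$ is only known to belong to some class $H$ of maps between the finite sets $X$ and $Y$, bijective or not. Let the observations $x$ be sets or multisets over $X$, with an arbitrary distribution $P$. For each competitor $\beta\in H$, $\beta\ne\alpha$, put

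$$A_\beta=\{x\in S\mid \beta x=\alpha x\}. \tag{5.2}$$

The competitor agrees with the data exactly when all observations fall in $A_\beta$. Applying the last theorem to the distinct non-empty sets among the $A_\beta$, we find

$$\Pr(\text{the data do not determine }\alpha\text{ in }H)\ \sim\ \nu_*\mu_*^N. \tag{5.3}$$

If there is no non-empty $A_\beta$, one observation determines $\alpha$.

This covers the non-bijective and multiset versions of the problem raised in Grenander's Section 9.8. Note that (5.3) concerns a learner who eliminates every inconsistent map. It makes no claim about his intersection algorithm or Geman's random algorithm when $\alpha$ is not bijective.
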